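# Differentially Private DBSCAN: A Tight Approximation Ratio in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider density-based clustering under differential privacy. For DBSCAN with radius $r$ and density threshold $k$, Qiu and Yi showed that a private algorithm must relax the radius by a factor of at least $3$. They attained the factor $3+\eta$, but only by lowering $k$ by an amount exponential in the dimension $d$. We give a polynomial-time $\epsilon$-differentially private algorithm that attains the factor $3+\eta$ on $n$ points while lowering $k$ by only $O_\eta(\log^2 n/\epsilon)$, in any dimension.

The algorithm describes each cluster as a union of balls, under a condition on $k$ that we show is optimal in high dimensions. If it only has to publish a rule for labeling points, then its accuracy does not depend on $d$ at all. As a consequence, we obtain dimension-free private estimates of the cluster tree.

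## 1 Introduction

Data that is worth clustering often describes people, and the clusters found in it can reveal who took part. Differential Privacy (DP) [DMNS06] prevents this by requiring that no single input point noticeably affects the output distribution. It has two parameters $\epsilon$ and $\delta$, and we speak of pure-DP when $\delta=0$ and approximate-DP otherwise. Section 2 gives the definition.

Private *center-based* clustering has been studied extensively (e.g., [GLM+10, NSV16, SK18]). In particular, Ghazi, Kumar, and Manurangsi [GKM20] obtained essentially the non-private approximation ratios, in polynomial time and in any dimension. Much less is known about *density-based* clustering, where a cluster is a connected region of high density and may have any shape. In this work we consider its best-known formulation, DBSCAN [EKSX96].

**Problem Formulation.** The input is a multiset $X$ of at most $n$ points in $\mathbb R^d$, a radius $r$, and a threshold $k$ (often called MinPts).

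**Definition 1 (DBSCAN).** A point $x\in X$ is *$(r,k)$-core* if $|X\cap B(x,r)|\ge k$. Join two core points if they are within distance $r$. The connected components are the *$(r,k)$-clusters*. The *span* of an $(r,k)$-cluster $C$ is $\bigcup_{x\in C}B(x,r)$.

One point can merge two clusters, so a private algorithm must approximate. We use the sandwich guarantee of Gan and Tao [GT15], as adapted to DP by Qiu and Yi [QY25], together with a variant for labeling rules.

**Definition 2.** A collection of nonempty sets $S_1,S_2,\ldots\subseteq\mathbb R^d$ is a *$(\rho,\tau)$-approximation* if

- (a) every $(r,k)$-cluster is contained in some $S_j$, and
- (b) every $S_j$ is contained in the span of some $(\rho r,k-\tau)$-cluster.

A function $f:\mathbb R^d\to\mathbb N\cup\{\perp\}$ is a *$(\rho,\tau)$-labeling* if its nonempty classes $\{x\in X: f(x)=j\}$, $j\in\mathbb N$, satisfy (a), and each of them is contained in a $(\rho r,k-\tau)$-cluster.

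We call $\rho$ the *approximation ratio* and $\tau$ the *additive error*. Qiu and Yi proved that $\rho\ge3$ is necessary, and they achieved $\rho=3+\eta$ with a noisy grid histogram. Their additive error grows as $(1+8\sqrt d/\eta)^d$, which exceeds $n$ before $d$ reaches $\log n$. This leaves open whether the optimal ratio is attainable in high dimensions, even inefficiently.

Private estimates of the number of points in each ball do not settle the question. The known errors are exponential in $d$ [HY21] or polynomial in $n$ [AIMN23]. The relative-error estimates of [GGK+25] lose about $\sqrt k$ on counts near $k$, even under approximate-DP.

**Main Results.** We show that the optimal ratio is attainable in polynomial time, with an additive error that depends on none of $d$, $r$, and $k$. Table 1 compares the bounds.

| Reference | Output | $\tau$ | Required $k$ | Running time |
|---|---|---|---|---|
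| [QY25] | sets | $(1+\frac{8\sqrt d}{\eta})^d\cdot\frac d\epsilon\log\frac dr$ | $k>\tau$ | linear in $n$, exponential in $d$ |
| Theorem 11 | sets | $\frac{\log^2n}{\epsilon}$ | $\frac{(d+\log n)\log(2/r)+\log^3n}{\epsilon}$ | $n^{O_\eta(1)}\,\mathrm{poly}(d,\log\frac2r)$ |
| Theorem 5 | labeling | $\frac{\log^2n}{\epsilon}$ | $\frac{\log^3n}{\epsilon}$ | $n^{O_\eta(1)}\,d$ |

*Table 1: Pure-DP algorithms with $\rho=3+\eta$ and constant failure probability, up to factors depending only on $\eta$. The domain is the unit cube in [QY25], the unit ball in Theorem 11, and all of $\mathbb R^d$ in Theorem 5.*

(i) We publish a $(3+\eta,O_\eta(\log^2n/\epsilon))$-labeling once $k$ is polylogarithmic in $n$. Each user can then find their own cluster by evaluating the published function. (Publishing the list of all users' labels is impossible [QY25].)

(ii) We output a $(3+\eta,O_\eta(\log^2n/\epsilon))$-approximation in which every set is an explicit union of balls. This needs $k$ to be roughly $d\log(1/r)/\epsilon$ under pure-DP. Under approximate-DP, the factor $d$ improves to $\sqrt d$, up to logarithms.

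(iii) Extending a packing argument of [QY25], we show that pure-DP approximations require $k=\Omega(d\log(1/r)/\epsilon)$, however large $\tau$ is. In high dimensions they also require $\tau=\Omega(\log(n/k)/\epsilon)$. Hence, for $d\ge\log^3n$, $r\le1/8$, and $k\le n^{0.99}$, our condition on $k$ is optimal up to a constant and our additive error is optimal up to a factor of $O(\log n)$.

**Overview of the Framework.** We build on the main idea of [GKM20]. In $O(\log n)$ dimensions, a data-independent lattice cover has only polynomially many points near any location. Dense balls can therefore be selected privately and efficiently, with almost no loss in the radius. Our algorithm has the same three steps as theirs:

(i) Map the input to a lattice cover in $O(\log n)$ dimensions.

(ii) Peel off dense balls to certify core points, and find the connected components of what has been certified.

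(iii) Return to $\mathbb R^d$ by privately summarizing groups of nearby input points.

The new difficulty is that a cluster may need about $n/k$ balls, so we cannot pay for each ball by composition as [GKM20] do. We arrange instead that each input point pays for only a constant number of balls, when peeling and again in step (iii). This is possible because $3>2\sqrt2$. A ball of radius $2$ can hold exponentially many points at mutual distances slightly below $2\sqrt2$, but at most eight at mutual distances above $3$. Lemmas 9 and 12 turn bounds of this type [Ran55] into bounds on privacy loss.

**Applications.** Varying $r$ yields a private version of the hierarchy behind robust single linkage [CD10] and HDBSCAN [CMS13]. We also recover the high-density clusters of an arbitrary distribution, with a sample complexity that does not involve the ambient dimension.

**Organization.** Section 2 contains background. Labelings are constructed in Section 3 and approximations in Section 4. Section 5 gives the lower bounds, Section 6 the applications, and Section 7 some open questions. The remaining proofs are in the appendix.

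## 2 Preliminaries

**Notation.** We write $B(x,r)$ for the closed Euclidean ball. The number $n$ is a public upper bound on $|X|$, which is needed for accuracy but not for privacy. We assume $0<\epsilon,\eta\le1$, $0<\beta,\delta\le1/2$, and $2\le k\le n$, and we put $\ell=\ln(n/\beta)$. The symbol $C_\eta$ denotes a sufficiently large constant depending only on $\eta$. Running times assume real arithmetic and exact sampling from standard distributions.

For a histogram $h$ on a finite set $U$, let $h(S)=\sum_{u\in S\cap U}h_u$. If a multiset $A$ has mean $\mu$ and variance $v=\frac1{|A|}\sum_{a\in A}\|a-\mu\|^2$, then for every $w$,
$$\frac1{|A|}\sum_{a\in A}\|w-a\|^2=\|w-\mu\|^2+v.\tag{1}$$

**Differential Privacy.** Two datasets are *neighbors* if one is the other with a point added.

**Definition 3.** An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-DP* if $\Pr[\mathcal A(X)\in O]\le e^\epsilon\Pr[\mathcal A(X')\in O]+\delta$ for all neighbors $X,X'$ and all events $O$. When $\delta=0$, it is *$\epsilon$-DP*.

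We use basic composition, group privacy, and the Gaussian mechanism; see [DR14].

**Covers.** A *$\zeta$-cover* of a ball is a set that has a point within distance $\zeta$ of every point of the ball.

**Lemma 4 (List-decodable covers [GKM20]).** For every $m$ and $0<\zeta<1$, the unit ball of $\mathbb R^m$ has a $\zeta$-cover with the following property. For any $x$ in the ball and $\zeta'\ge\zeta$, at most $(1+\zeta'/\zeta)^{O(m)}$ cover points are within distance $\zeta'$ of $x$. They can be listed in time polynomial in this bound, $m$, and $\log(1/\zeta)$.

## 3 Private Labelings

In this section we prove the following.

**Theorem 5.** Let $k\ge C_\eta\ell^3/\epsilon$. There is an $\epsilon$-DP algorithm that runs in time $(n/\beta)^{O_\eta(1)}d$ and, with probability $1-\beta$, outputs a $(3+\eta,O_\eta(\ell^2/\epsilon))$-labeling. The labeling can be evaluated within the same time bound.

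In Sections 3 and 4 we rescale so that $r=1$, and we set
$$\alpha=\eta/20,\qquad s=1+3\alpha,\qquad L=25/\alpha.$$

### 3.1 Reduction to a Small Cover

DBSCAN depends only on short distances. We may therefore map the input into a ball of *constant* radius, where a single decoded list from Lemma 4 covers everything.

**Lemma 6.** There are $m=O_\eta(\ell)$, an $\alpha$-cover $U\subseteq B(0,L)$ of $B(0,L)\subseteq\mathbb R^m$, and a random map $\phi:\mathbb R^d\to U$ independent of $X$, with the following guarantee. With probability $1-\beta/5$, all $x,y\in X$ satisfy
$$\begin{aligned}\|\phi(x)-\phi(y)\|&\le\|x-y\|+3\alpha,\\ \|x-y\|&\le\|\phi(x)-\phi(y)\|+3\alpha\quad\text{if }\|\phi(x)-\phi(y)\|\le4.\end{aligned}\tag{2}$$
The size of $U$ is $(n/\beta)^{O_\eta(1)}$. Listing $U$ and evaluating $\phi$ take time $(n/\beta)^{O_\eta(1)}d$.

From now on, $h$ is the histogram of $\phi(X)$ on $U$.

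### 3.2 Threshold Tests and Coarse Counts

We access $h$ through two tools, both proved in Appendix B.

A *test* consists of a sign $\xi\in\{\pm1\}$, sets $S,S'\subseteq U$, and reals $b,b'$. Its *value* is
$$\min\{\xi h(S)-b,\ \xi h(S')-b'\}.$$
The two terms may coincide. A test is answered *yes* or *no*, and a yes *charges* every element of $S\cup S'$ once.

**Lemma 7.** For all $T,M\in\mathbb N$, there is an efficient $\epsilon$-DP mechanism that answers up to $M$ adaptively chosen tests, halting if a test involves an element that has already been charged $T$ times. With probability $1-\beta$, every test answered yes has value greater than $-\Delta$, and every test answered no has value less than $\Delta$. Here $\Delta$ is a known quantity with
$$\Delta=O\!\left(\frac{T+\log(|U|/\beta)}{\epsilon}\cdot\log\frac M\beta\right).$$

The idea of charging only the affected individuals comes from [GLM+10, KMS21, CL23], where it gives approximate-DP. The pure-DP method of [GKK+24] subsamples the data, which would perturb a count of $k$ by about $\sqrt k$. We use instead a perturbation that is almost always zero. Its role resembles that of the background distribution in the pure-DP selection algorithm of [GKM20].

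The second tool estimates counts from below, up to a constant factor. It is a pure-DP variant of the relative-error multiplicative weights method of [GGK+25], which builds on [HR10].

**Lemma 8.** Let $\mathcal F$ be a family of subsets of $U$. There is an $\epsilon$-DP algorithm, running in time $\mathrm{poly}(n,|U|,|\mathcal F|)$, that outputs numbers $\mathrm{est}(F)$. If $h(U)\le n$, then with probability $1-\beta$,
$$h(F)/200-E\le\mathrm{est}(F)\le h(F)\qquad\text{for all }F\in\mathcal F,$$
where $E=O(\log^3(n|U||\mathcal F|/\beta)/\epsilon)$.

We call Lemma 7 once, with $T=13000$ and $M=|U|$, and Lemma 8 twice, with $|\mathcal F|\le2|U|$. Each call has privacy parameter $\epsilon/4$ and failure probability $\beta/5$. Thus $\Delta=O_\eta(\ell^2/\epsilon)$ and $E=O_\eta(\ell^3/\epsilon)$. We set $\tau=2\Delta$, and the assumption on $k$ gives
$$\tau\le k/4,\qquad E\le10^{-7}k.\tag{3}$$

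In all accuracy arguments below, we assume that (2) holds and that the three calls succeed. This happens with probability at least $1-4\beta/5$. If the mechanism of Lemma 7 ever halts, we return an empty output.

### 3.3 Certifying Core Points via Dense Balls

We first find a set $V\subseteq U$ of *certified* locations, at which any input point is core for the relaxed parameters. Coarse counts certify the locations that pass the threshold by a wide margin. The rest are handled by peeling.

> **Algorithm 1** CERTIFY
>
> 1. Apply Lemma 8 to $h$ and the balls $B(u,3s)$, $u\in U$.
> 2. $V_0\leftarrow\{u\in U:\mathrm{est}(B(u,3s))\ge k\}$ and $V\leftarrow V_0$.
> 3. For each $z\in U$, in a fixed order:
>    - Let $q_1=h(B(z,s))-k+\Delta$ and $q_2=h(B(z,s)\setminus V)-k/2+\Delta$.
>    - Using Lemma 7, ask the test with value $q_1$ if $z\notin V$, and the test with value $\min\{q_1,q_2\}$ if $z\in V$.
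>    - If the answer is yes, add $U\cap B(z,2s)$ to $V$.
> 4. Return $V$.

**Lemma 9.** Algorithm 1 does not halt early, and its output satisfies the following.

- (a) Every $u\in V$ has $h(B(u,3s))\ge k-\tau$.
- (b) Every $z\in U$ with $h(B(z,s))\ge k$ belongs to $V$ and has $h(B(z,s)\cap V)\ge k/2$.

*Proof.* Fix $u\in U$. We first show that
$$h(B(u,2s)\setminus V_0)\le3200k.\tag{4}$$
Let $p_1,\dots,p_N$ be a maximal subset of $(U\cap B(u,2s))\setminus V_0$ with pairwise distances greater than $3s$. If $N\ge2$, then
$$9s^2N(N-1)<\sum_{i,j}\|p_i-p_j\|^2\le2N\sum_i\|p_i-u\|^2\le8s^2N^2,$$
so $N\le8$. Since $p_i\notin V_0$, Lemma 8 gives $h(B(p_i,3s))<200(k+E)\le400k$. By maximality these balls cover $(U\cap B(u,2s))\setminus V_0$, which proves (4).

Now consider the yes answers that charge $u$. Their centers $z$ lie in $B(u,s)$. After the first of them, all of $U\cap B(u,s)$ is in $V$, so each later one has $q_2>-\Delta$. Each later one therefore moves mass more than $k/2-\tau\ge k/4$ from $B(u,2s)\setminus V$ into $V$. By (4), $u$ is charged at most $12801<T$ times. Hence the mechanism never halts.

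Part (a) holds on $V_0$ because the estimates never exceed the true counts. Any other $u\in V$ is within $2s$ of a center $z$ with $q_1>-\Delta$. Then $B(u,3s)\supseteq B(z,s)$ has mass greater than $k-\tau$.

For (b), consider the iteration for $z$, in which $q_1\ge\Delta$. If the answer is yes, all of $U\cap B(z,s)$ joins $V$. If it is no, then necessarily $z\in V$ and $q_2<\Delta$, which means that $h(B(z,s)\setminus V)<k/2$. The claim follows since $V$ only grows. ∎

### 3.4 Connecting the Certified Points

Two points are within distance $3$ exactly when their balls of radius $1.5$ meet. This suggests approximating the union of such balls around the certified points.

Let $h_V$ be $h$ restricted to $V$. Apply Lemma 8 to $h_V$ and the balls $B(u,s)$ and $B(u,1.5s+\alpha)$, $u\in U$, and call the result $\mathrm{est}'$. (The smaller balls are used in Section 4.) Define
$$W=\{w\in U:\mathrm{est}'(B(w,1.5s+\alpha))>0\},$$
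and join two points of $W$ if they are within distance $3\alpha$. A *component* is a connected component of this graph. For the analysis, call a location $w\in B(0,L)$ *supported* if $h_V(B(w,1.5s))\ge k/45000$.

**Lemma 10.**

- (a) If $u,u'\in U$ are joined by a polygonal path of supported locations, then they belong to the same component.
- (b) For each component $K$, all $x\in X$ such that $\phi(x)$ is in $V$ and within distance $1.5s+\alpha$ of $K$ lie in a single $(3+\eta,k-\tau)$-cluster, denoted $C_K$.

*Proof.* (a) Suppose that $w\in U$ is within $\alpha$ of a supported location. By (3),
$$\mathrm{est}'(B(w,1.5s+\alpha))\ge k/(9\cdot10^6)-E>0,$$
so $w\in W$. Now follow the path in steps of length at most $\alpha$, replacing each stop by a nearest point of $U$. This gives a walk in $W$ from $u$ to $u'$ with steps of length at most $3\alpha$.

(b) Call $x\in X$ a *witness* of $w$ if $\phi(x)\in V\cap B(w,1.5s+\alpha)$. Every $w\in W$ has a witness, because the estimates never exceed the true counts. By Lemma 9(a) and (2), every witness has at least $k-\tau$ input points within distance $3s+3\alpha\le3+\eta$, so it is $(3+\eta,k-\tau)$-core.

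Witnesses of equal or adjacent points of $W$ have images within distance $3s+5\alpha\le4$. By (2), the witnesses themselves are within distance $3s+8\alpha=3+17\alpha\le3+\eta$. Hence all witnesses of points of $K$ lie in one cluster. ∎

### 3.5 Putting Things Together

*Proof of Theorem 5.* We publish $\phi$, $V$, and $W$. A point $x$ receives the label $K$ if $\phi(x)\in V\cap K$ for a component $K$, and $\perp$ otherwise. Apart from evaluating $\phi$, every step takes time polynomial in $n$ and $|U|$.

**Privacy.** The map $\phi$ is independent of the data. Once $V$ is fixed, neighboring datasets give equal or neighboring histograms $h_V$. By composition, the three calls together are $(3\epsilon/4)$-DP.

**Accuracy.** By Lemma 10(b), the input points with label $K$ lie in $C_K$.

Conversely, let $x$ be $(1,k)$-core. By (2), $h(B(\phi(x),s))\ge k$, so Lemma 9(b) gives
$$\phi(x)\in V\qquad\text{and}\qquad h_V(B(\phi(x),s))\ge k/2.\tag{5}$$
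Let $y$ be a $(1,k)$-core point within distance $1$ of $x$, possibly $x$ itself. The segment from $\phi(x)$ to $\phi(y)$ has length at most $s$. Each of its points is within $s/2$ of an endpoint, and so is supported by (5). By Lemma 10(a), $\phi(x)$ and $\phi(y)$ are in the same component. Thus all points of a $(1,k)$-cluster receive the same label, which is not $\perp$. ∎

## 4 Private Spans

A labeling is only guaranteed to be correct on the input, since $\phi$ also sends remote parts of $\mathbb R^d$ into each component. We now locate the clusters in the original space.

**Theorem 11.** Let the input lie in the unit ball of $\mathbb R^d$, let $0<r\le1$, and suppose that
$$k\ge\frac{C_\eta}{\epsilon}\left((d+\ell)\log\frac2r+\ell^3\right).$$
There is an $\epsilon$-DP algorithm that runs in time $(n/\beta)^{O_\eta(1)}\mathrm{poly}(d,\log\frac2r)$ and, with probability $1-\beta$, outputs a $(3+\eta,O_\eta(\ell^2/\epsilon))$-approximation whose sets are unions of balls. Under $(\epsilon,\delta)$-DP, the same holds with $d+\ell$ replaced by $\sqrt{(d+\ell)\log(n/\delta)}$.

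We will cover each component by groups of input points and turn each group into a ball. For privacy, no point may belong to many groups, even if they come from different components.

### 4.1 Few Components Meet at a Point

The next lemma shows that among many sets near a common point, two must be close in a mean-square sense.

**Lemma 12.** Let $c_1,\dots,c_N\in B(u,s)$, and let $A_j\subseteq B(c_j,s)$ be nonempty finite multisets. Define
$$F_j=\Big\{w:\frac1{|A_j|}\sum_{a\in A_j}\|w-a\|^2\le\frac{11}5s^2\Big\}.$$
Then $F_j$ is a ball that is centered at the mean of $A_j$ and contains $c_j$. If $F_1,\dots,F_N$ are pairwise disjoint, then $N\le15$.

*Proof.* We may assume $s=1$ and $u=0$. Let $\mu_j,v_j$ be the mean and variance of $A_j$, and let $a_j=\|\mu_j-c_j\|$. Clearly $c_j\in F_j$. By (1), we have $a_j^2+v_j\le1$ and $F_j=B(\mu_j,t_j)$, where
$$\tfrac65+a_j^2\le t_j^2=\tfrac{11}5-v_j\le\tfrac{11}5.$$
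By Cauchy–Schwarz,
$$\|\mu_j\|^2\le(1+a_j)^2\le(\tfrac56+1)(\tfrac65+a_j^2)\le\tfrac{11}6t_j^2.$$

Put $e_j=\mu_j/t_j$. For $i\ne j$, disjointness gives
$$(t_i+t_j)^2<\|\mu_i-\mu_j\|^2\le\tfrac{11}6(t_i^2+t_j^2)-2t_it_j\langle e_i,e_j\rangle.$$
The ratio $t_i^2/t_j^2$ lies in $[6/11,11/6]$, so $t_i/t_j+t_j/t_i<2.1$. Therefore
$$2\langle e_i,e_j\rangle<\tfrac56\cdot2.1-2=-\tfrac14.$$
It follows that $0\le\|\sum_je_j\|^2\le\frac{11}6N-\frac18N(N-1)$, and so $N\le15$. ∎

### 4.2 Turning a Group into a Ball

The smallest enclosing ball of a group can depend on a single point. By (1), however, the mean and variance already tell us what we need, and these can be estimated privately (Appendix C).

**Lemma 13.** Let $\Lambda\ge1$, $3\le D\le4$, and $J=\lceil\log_2(2\Lambda)\rceil$. There is a polynomial-time $\epsilon$-DP algorithm that takes a multiset $G\subseteq B(0,\Lambda)\subseteq\mathbb R^d$ and outputs a ball $R$. If $G$ has diameter at most $3$ and $|G|\ge C_\eta J(d+\log(J/\beta))/\epsilon$, then with probability $1-\beta$:

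- (a) $R$ contains every point that is within distance $D$ of *all* points of $G$;
- (b) every point of $R$ is within distance $D+4\alpha$ of *some* point of $G$.

Under $(\epsilon,\delta)$-DP, it suffices that $|G|\ge C_\eta J\sqrt{(d+\log(J/\beta))\log(J/\delta)}/\epsilon$.

### 4.3 Finishing Steps

After rescaling, the input lies in $B(0,\Lambda)$, where $\Lambda$ is the inverse of the original radius $r$.

> **Algorithm 2** SPANS
>
> 1. Compute $\phi$, $V$, $\mathrm{est}'$, and the components as in Section 3.
> 2. $H\leftarrow\{c\in U:\mathrm{est}'(B(c,s))\ge k/1000\}$.
> 3. For each component $K$, let $N_K$ be a maximal subset of $H\cap K$ with pairwise distances greater than $2s$.
> 4. If some $u\in U$ is within distance $s$ of more than $15$ points of $\bigcup_KN_K$, return an empty output.
> 5. For each $c\in\bigcup_KN_K$, let $G_c=\{x\in X:\phi(x)\in V\cap B(c,s)\}$. Obtain a ball $R_c$ from Lemma 13, with $D=3s+3\alpha$, privacy parameter $\epsilon/60$, and failure probability $\beta/(5|U|)$.
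> 6. Return $S_K=\bigcup_{c\in N_K}R_c$ for each $K$ with $N_K\ne\emptyset$.

*Proof of Theorem 11.* The running time follows from Theorem 5 and Lemma 13.

**Privacy.** Line 1 is $(3\epsilon/4)$-DP, and Lines 2–4 use only its output. By Line 4, adding a point changes at most $15$ of the groups $G_c$. Hence Line 5 is $(\epsilon/4)$-DP. For approximate-DP, we also give each call the parameter $\delta/15$.

**Accuracy.** We first show that Line 4 does not stop the algorithm. Otherwise there are $16$ centers $c_1,\dots,c_{16}$ in some $B(u,s)$. They belong to different components, because centers from one component are more than $2s$ apart.

Let $A_j=\phi(G_{c_j})$ as a multiset. Since $c_j\in H$, we have $|A_j|\ge k/1000$. By Lemma 12, two of the balls, say $F_i$ and $F_j$, intersect. With $\mu_i,\mu_j$ denoting their centers, the polygonal path $c_i,\mu_i,\mu_j,c_j$ stays in $F_i\cup F_j$. By convexity it also stays in $B(0,L)$.

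For $w\in F_i$, Markov's inequality shows that at most a $\frac{11/5}{9/4}=\frac{44}{45}$ fraction of $A_i$ lies outside $B(w,1.5s)$. The same holds for $j$, so every location on the path is supported. By Lemma 10(a), $c_i$ and $c_j$ are in the same component, a contradiction.

Next, each $G_c$ has at least $k/1000$ points, and by (2) its diameter is at most $2s+3\alpha\le3$. The assumption on $k$ implies $J\le k\le n$, so $\log(5J|U|/\beta)=O_\eta(\ell)$. Thus Lemma 13 applies, and all its calls succeed with probability at least $1-\beta/5$. It remains to check Definition 2.

For (a), let $C$ be a $(1,k)$-cluster. By the proof of Theorem 5, $\phi(C)$ lies in one component $K$. For $x\in C$, (5) gives
$$\mathrm{est}'(B(\phi(x),s))\ge k/400-E\ge k/1000,$$
so $\phi(x)\in H\cap K$. By maximality, some $c\in N_K$ is within $2s$ of $\phi(x)$. Every $y\in G_c$ then has $\|\phi(x)-\phi(y)\|\le3s$, and hence $\|x-y\|\le D$. By Lemma 13(a), $x\in R_c\subseteq S_K$.

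For (b), Lemma 10(b) gives $G_c\subseteq C_K$ for every $c\in N_K$. By Lemma 13(b), every point of $S_K$ is within $D+4\alpha=3+16\alpha\le3+\eta$ of $C_K$. So $S_K$ is contained in the span of $C_K$. ∎

## 5 Lower Bounds

Part (a) below is due to Qiu and Yi [QY25], and we repeat their argument in our conventions. Parts (b) and (c) adapt their one-dimensional packing argument, separating the cost in $k$ from the cost in $\tau$.

**Theorem 14.** Let $r\le1/3$, $\rho\ge1$, $\tau\ge0$, and $n\ge2k+2$. Suppose that an $\epsilon$-DP algorithm outputs a $(\rho,\tau)$-approximation with probability at least $0.9$ on every dataset of at most $n$ points in the unit ball. Then

- (a) $\rho\ge3$;
- (b) $\epsilon k\ge d\ln\frac1{\rho r}-1$;
- (c) $\epsilon(\tau+1)\ge\min\{d\ln\frac1{\rho r},\ \ln\lfloor n/k\rfloor\}-1$.

*Proof.* (a) On a line, let $X'$ consist of $k$ copies of $0$ and $k$ copies of $3r$. Let $X=X'\cup\{r,2r\}$, which is a single $(r,k)$-cluster. On $X$, some output set contains both $0$ and $3r$ with probability at least $0.9$. On $X'$, the same event has probability at least $0.9e^{-2}>0.1$. If $\rho<3$, it is a failure on $X'$.

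(b, c) By a volume argument, for every $M\le\lceil(\rho r)^{-d}\rceil$ the unit ball contains a set $Z$ of $M$ points at pairwise distances greater than $\rho r$. Let $t\le k$ be a positive integer such that $t=k$ or $t>\tau$, and suppose that $M(k-t)+t\le n$. Let $X_0$ contain $k-t$ copies of each point of $Z$, and obtain $X_z$ by adding $t$ more copies of $z$.

The copies of $z$ form an $(r,k)$-cluster of $X_z$, and also its only $(\rho r,k-\tau)$-cluster. So on $X_z$, with probability at least $0.9$, the union of the output sets contains $z$ and lies in $B(z,\rho r)$. These events are disjoint for different $z$. Group privacy relative to $X_0$ gives $0.9Me^{-\epsilon t}\le1$, and hence $\epsilon t\ge\ln M-1$.

For (b), take $t=k$ and $M=\lceil(\rho r)^{-d}\rceil$. For (c), take $t=\min\{k,\lfloor\tau\rfloor+1\}$ and $M=\min\{\lceil(\rho r)^{-d}\rceil,\lfloor n/k\rfloor\}$. ∎

The proof of (a) also applies to labelings. The bound $\tau=\Omega(\frac1\epsilon\log\frac1{\rho r})$ of [QY25] uses $k=\tau+2$ and $n=\Omega(1/(\rho r))$, so it does not conflict with Theorem 11.

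## 6 Applications

### 6.1 Cluster Trees

As $r$ grows with $k$ fixed, the $(r,k)$-clusters form a hierarchy [CD10, CMS13]. We can approximate all its levels at once.

**Corollary 15.** Let $0<r_{\min}\le r_{\max}$, $Q=\lceil\log_2(2r_{\max}/r_{\min})\rceil$, and $k\ge C_\eta Q\log^3(nQ/\beta)/\epsilon$. There is an $\epsilon$-DP algorithm that runs in time $(nQ/\beta)^{O_\eta(1)}d$ and, with probability $1-\beta$, provides a $(3+\eta,O_\eta(Q\log^2(nQ/\beta)/\epsilon))$-labeling for every $r\in[r_{\min},r_{\max}]$.

*Proof.* Run Theorem 5 with parameter $\eta/5$ at the radii $r_{\min}(1+\eta/5)^j$, stopping at the first one that is at least $r_{\max}$. Split $\epsilon$ and $\beta$ evenly among these $O_\eta(Q)$ runs. For a given $r$, use the smallest of these radii that is at least $r$. Clusters only grow with the radius, and $(3+\eta/5)(1+\eta/5)\le3+\eta$. ∎

### 6.2 Clusters of a Distribution

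Let $P$ be any distribution on $\mathbb R^d$, and let $\lambda,\gamma\in(0,1)$. In the spirit of [CD10], call a connected set $A$ *dense* if $P(B(x,r/6))\ge(1+\gamma)\lambda$ for all $x\in A$. Call two sets *separated* if every path between them contains a point $x$ with $P(B(x,6r))\le(1-\gamma)\lambda$.

**Corollary 16.** Let $X$ consist of $n$ independent samples from $P$, and suppose that
$$n\ge\frac C\lambda\left(\frac{\ell}{\gamma^2}+\frac{\ell^2}{\gamma\epsilon}+\frac{\ell^3}\epsilon\right)$$
for a sufficiently large absolute constant $C$. Run Theorem 5 with $\eta=1$ and $k=\lceil\lambda n\rceil$. With probability $1-2\beta$, the samples in each dense set share a label other than $\perp$, and samples in separated dense sets have different labels.

The bound depends only on the masses of balls. For data on a low-dimensional manifold, it is therefore governed by the intrinsic dimension, and the algorithm need not know the manifold. The proof is in Appendix D.

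## 7 Conclusion and Open Questions

We showed that private DBSCAN admits the optimal approximation ratio in polynomial time, with an additive error independent of the dimension. Our additive error is $O(\log^2n/\epsilon)$, whereas the lower bound is $\Omega(\log n/\epsilon)$, and we do not know which is the truth. The exponent in our running time is a large function of $1/\eta$, so the algorithm of [QY25] remains preferable in very low dimensions. It would be interesting to obtain our guarantees in nearly quadratic time, or in other norms, where our packing bounds can fail.

# Appendix

## A Dimensionality Reduction: Proof of Lemma 6

We use random Fourier features [RR07], which were applied to the preservation of short distances in [BRS11]. Draw independent $g_1,\dots,g_{m/2}\sim\mathcal N(0,I_d)$, and set
$$\psi(x)=L\sqrt{2/m}\;\big(\cos(\langle g_j,x\rangle/L),\ \sin(\langle g_j,x\rangle/L)\big)_{j\le m/2}.$$
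Then $\|\psi(x)\|=L$. For $t=\|x-y\|$, the quantity $\|\psi(x)-\psi(y)\|^2$ is an average of $m/2$ independent variables in $[0,4L^2]$, each with mean
$$f(t)=2L^2\big(1-e^{-t^2/(2L^2)}\big).$$
The function $f$ is increasing and satisfies $t^2-t^4/(4L^2)\le f(t)\le t^2$. Since $L=25/\alpha$, this gives $f(t)\ge\min\{t,5\}^2-\alpha^2/4$.

By Hoeffding's inequality, some even $m=O(\alpha^{-8}\ell)$ ensures that, with probability $1-\beta/5$, the average is within $\alpha^2/4$ of its mean for every pair in $X$. In that case,
$$\min\{t,5\}-\alpha\le\|\psi(x)-\psi(y)\|\le t+\alpha.$$

To construct $U$, take the cover of Lemma 4 with $\zeta=\alpha/L$ and list its points within distance $2$ of the origin. Scale them by $L$ and project them onto $B(0,L)$, which preserves the covering property. This yields $(L/\alpha)^{O(m)}=(n/\beta)^{O_\eta(1)}$ points.

Let $\phi(x)$ be a point of $U$ nearest to $\psi(x)$. Rounding changes each distance by at most $2\alpha$. Since $4+3\alpha<5$, both parts of (2) follow. ∎

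## B Threshold Tests and Coarse Counts

### B.1 Proof of Lemma 7

Let $\sigma(z)=1/(1+e^{-z})$, and set
$$\theta=\frac\beta{4|U|},\qquad\kappa=\frac\epsilon{3T+2\ln(1/\theta)+2},\qquad\Delta=\frac{\ln(4M/\beta)}\kappa.$$
At the start, draw independent hidden variables $Z^\xi_u$ for $u\in U$ and $\xi\in\{\pm1\}$. Each is $0$ with probability $1-\theta$, and is a standard exponential variable otherwise.

For each test, draw a fresh variable $\nu$ with distribution function $\sigma$. Answer yes if and only if
$$\min\big\{\kappa(\xi h(S)-b)-Z^\xi(S),\ \ \kappa(\xi h(S')-b')-Z^\xi(S')\big\}>\nu,\tag{6}$$
where $Z^\xi(S)=\sum_{u\in S}Z^\xi_u$.

**Privacy.** Consider histograms that differ by one at an element $x$. Fix the coins of the caller and a complete sequence of answers. These determine the tests and the point of halting. Condition also on all hidden variables other than $Z^+_x$ and $Z^-_x$.

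For a test of sign $\xi$, the left side of (6) has the form $\min\{a-z,a'\}$, where $z=Z^\xi_x-\xi\kappa h_x$. Here $a,a'\in\mathbb R\cup\{\infty\}$ depend on neither $h_x$ nor $Z^\xi_x$, and $a=\infty$ unless the test involves $x$.

Let $g_\xi(z)\in(0,1]$ be the product, over the tests of sign $\xi$, of the probabilities of the recorded answers. The probability of the whole sequence is then
$$G_+(-\kappa h_x)\,G_-(\kappa h_x),\tag{7}$$
where
$$G_\xi=(1-\theta)g_\xi+\theta\bar g_\xi,\qquad\bar g_\xi(z)=\int_0^\infty g_\xi(z+w)e^{-w}\,dw.$$

We drop the subscript $\xi$. All these functions are locally Lipschitz, and derivatives are taken from the right. We claim that
$$-T\le(\ln G)'\le2T+2\ln(1/\theta)+2.\tag{8}$$

At most $T$ of the yes factors of $g$ depend on $z$, and each has logarithmic derivative in $[-1,0]$. A no factor that involves $x$ has logarithmic derivative $\sigma(a-z)\,\mathbf 1[a-z\le a']$. Let $A(z)\ge0$ be the sum of these terms over the no factors, so that
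$$A-T\le(\ln g)'\le A.$$
For $w\ge0$ we have $\sigma(a-z-w)\ge e^{-w}\sigma(a-z)$, and the indicator is nondecreasing in $z$. Hence $A(z+w)\ge e^{-w}A(z)$. Integrating gives
$$g(z+w)\ge g(z)\exp\big(-Tw+A(z)(1-e^{-w})\big).\tag{9}$$
In particular $G(z+w)\ge e^{-Tw}G(z)$, which is the lower bound in (8).

For the upper bound, average (9) over an exponential $w$. Jensen's inequality gives $\bar g\ge g\,e^{A/2-T}$. Let $y=(1-\theta)g/G\in(0,1]$. Then $G\ge\theta\bar g\ge\theta yG\,e^{A/2-T}$, and so
$$A\le2T+2\ln(1/\theta)+2\ln(1/y).$$
Since $g'\le Ag$ and $\bar g'=\bar g-g\le\bar g$, we obtain
$$G'/G\le yA+1\le2T+2\ln(1/\theta)+2y\ln(1/y)+1.$$
As $2y\ln(1/y)<1$, this proves (8).

When $h_x$ changes by one, the two arguments in (7) move by $\kappa$ in opposite directions. By (8), the logarithm of (7) changes by at most $\kappa(3T+2\ln(1/\theta)+2)=\epsilon$. Averaging over the variables we fixed shows that the mechanism is $\epsilon$-DP.

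**Accuracy.** With probability at least $1-\beta/2$, all hidden variables are zero. Also $\Pr[|\nu|\ge\kappa\Delta]\le2e^{-\kappa\Delta}=\beta/(2M)$. So with probability at least $1-\beta$, every test compares $\kappa$ times its true value with a number in $(-\kappa\Delta,\kappa\Delta)$. ∎

### B.2 Proof of Lemma 8

Let $N=|U|$ and $T=\lceil\log_2((n+1)N)\rceil$. We use Lemma 7 with this $T$ and with $M=8T|\mathcal F|(NT+1)$. In this proof, $\Delta$ denotes the resulting error.

Each $u\in U$ has an estimate $y_u$, initially $1/N$, and a weight $\omega_u$, initially $1$. Let $t_u$ be the number of times $u$ has been charged, and call $u$ *active* if $t_u<T$. A *piece* of $F\in\mathcal F$ is a nonempty set consisting of all active elements of $F$ that have a given weight.

> **Algorithm 3** COARSECOUNTS
>
> 1. Scan all pieces $S$ of all $F\in\mathcal F$:
>    - Ask the test with value $h(S)-14y(S)-\Delta$. On yes, set $y_u\leftarrow16y_u$ and $\omega_u\leftarrow\omega_u/2$ for all $u\in S$, and restart the scan.
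>    - Ask the test with value $y(S)/14-h(S)-\Delta$. On yes, set $y_u\leftarrow y_u/16$ and $\omega_u\leftarrow8\omega_u$ for all $u\in S$, and restart the scan.
> 2. After a full scan with no yes, return $\mathrm{est}(F)=Y_F/14-8T\Delta$, where $Y_F$ is the sum of $y_u$ over the active $u\in F$.

Active weights have the form $2^j$ with $-T<j<3T$, so each $F$ has at most $4T$ pieces. There are at most $NT$ yes answers, and hence at most $M$ tests. Only active elements are tested, so the mechanism never halts.

**Privacy.** The data is accessed only through Lemma 7.

**Accuracy.** Assume that the guarantee of Lemma 7 holds. Consider the potential
$$\Phi=\sum_u\omega_u(h_u+y_u),$$
which starts at no more than $n+1$. A piece $S$ of weight $\omega$ contributes $\omega(h(S)+y(S))$ to it. Writing $\omega$ and $y(S)$ for the values before an update:

- A yes of the first kind implies $h(S)>14y(S)$, and changes the contribution to $\omega(h(S)/2+8y(S))$.
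- A yes of the second kind implies $y(S)>14h(S)$, and changes the contribution to $\omega(8h(S)+y(S)/2)$.

In both cases $\Phi$ does not increase.

Either update multiplies $\omega_u^2y_u$ by $4$, so $\omega_u^2y_u=4^{t_u}/N$ at all times. If $h_u\ge1$, then
$$n+1\ge\omega_u(1+y_u)\ge2\omega_u\sqrt{y_u}=2^{t_u+1}/\sqrt N,$$
which forces $t_u<T$. Thus every element that carries data stays active.

In the final scan, every piece satisfies $h(S)<14y(S)+2\Delta$ and $y(S)/14<h(S)+2\Delta$. Summing over the pieces of $F$ gives
$$h(F)\le14Y_F+8T\Delta,\qquad Y_F/14\le h(F)+8T\Delta.$$
Therefore $h(F)/200-9T\Delta\le\mathrm{est}(F)\le h(F)$, and we may take $E=9T\Delta$. ∎

## C Returning to the Original Space: Proof of Lemma 13

We use a standard private mean estimator. Given vectors in $\mathbb R^p$, clip them to the unit ball and form the pair consisting of their sum and their number. This pair has Euclidean sensitivity at most $\sqrt2$. Adding noise with density proportional to $\exp(-\epsilon'\|\cdot\|/\sqrt2)$ is therefore $\epsilon'$-DP [HT10].

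The norm of the noise has a Gamma distribution, and it is $O((p+\log(1/\beta'))/\epsilon')$ with probability $1-\beta'$. So the noisy sum divided by the noisy number is within $\gamma$ of the mean, provided that the number of vectors is at least a large constant times
$$\frac{p+\log(1/\beta')}{\gamma\epsilon'}.$$
With Gaussian noise, the estimator is $(\epsilon',\delta')$-DP and the numerator becomes $\sqrt{(p+\log(1/\beta'))\log(1/\delta')}$.

We call this estimator $J+1$ times, splitting $\epsilon$, $\delta$, and $\beta$ evenly. Privacy follows by composition. For accuracy, assume that all calls succeed, and let $\mu$ and $v$ be the mean and variance of $G$.

The first $J$ calls shrink a ball $B(c,t)\supseteq G$, as in [BDKU20]. Start with $c=0$ and $t=12\cdot2^J$. Applying the estimator with $\gamma=1/4$ to the vectors $(x-c)/t$ gives a point $c'$ within $t/4$ of $\mu$. Every point of $G$ is within $3$ of $\mu$, and $t\ge12$, so $G\subseteq B(c',t/2)$. After $J$ rounds, we have $G\subseteq B(c,12)$.

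The last call uses $\gamma=\alpha^2/2000$ and the vectors
$$\big((x-c)/24,\ \|x-c\|^2/288\big),$$
which lie in the unit ball of $\mathbb R^{d+1}$. By (1), it yields $\hat\mu$ and $\hat v$ with $\|\hat\mu-\mu\|\le\alpha$ and $|\hat v-v|\le\alpha^2$. We output
$$R=B\Big(\hat\mu,\ \sqrt{\max\{D^2-\hat v,0\}}+2\alpha\Big).$$
Since $v\le9\le D^2$, we have
$$B\big(\mu,\sqrt{D^2-v}\big)\subseteq R\subseteq B\big(\mu,\sqrt{D^2-v}+4\alpha\big).$$

If $z$ is within $D$ of all points of $G$, then (1) gives $\|z-\mu\|^2+v\le D^2$, so $z\in R$. This proves (a). If $z\in R$, then $\|z-\mu\|^2+v\le(D+4\alpha)^2$. By (1), some point of $G$ is within $D+4\alpha$ of $z$, which proves (b). ∎

## D Clusters of a Distribution: Proof of Corollary 16

Let $Z$ be a maximal subset of $\{x:P(B(x,r/6))\ge(1+\gamma)\lambda\}$ with pairwise distances greater than $r/3$. The balls $B(z,r/6)$, $z\in Z$, are disjoint, so $|Z|\le1/\lambda\le n$. By Chernoff and union bounds, the following hold with probability $1-\beta$. (For the second, condition on each sample in turn.)

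1. Every $B(z,r/6)$ with $z\in Z$ contains at least $k$ samples.
2. For every sample $x$ with $P(B(x,4r))\le(1-\gamma)\lambda$, the ball $B(x,4r)$ contains at most $1+(1-\gamma/2)\lambda n<k-\tau$ samples.

Assume also that Theorem 5 returns a $(4,\tau)$-labeling.

Let $A$ be dense. It is covered by the finitely many closed balls $B(z,r/3)$, $z\in Z$. By item 1, all samples in such a ball are $(r,k)$-core, and they are pairwise within distance $r$. If two of these balls intersect, then the samples in the corresponding balls of radius $r/6$ are within distance $r$ of each other. Since $A$ is connected, its samples lie in one $(r,k)$-cluster, and so they share a label other than $\perp$.

Finally, suppose that samples from two separated dense sets share a label. Then they are joined by a polygonal path through $(4r,k-\tau)$-core points, with edges of length at most $4r$. This path contains a point $w$ with $P(B(w,6r))\le(1-\gamma)\lambda$. Some vertex $x$ of the path is within $2r$ of $w$, so $B(x,4r)\subseteq B(w,6r)$. By item 2, $x$ is not $(4r,k-\tau)$-core, a contradiction. ∎
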